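# PQR without Coverage: Minimax Reward Recovery from Anchor Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Policy-$Q$-Reward (PQR) method recovers the reward of a soft-optimal agent when the reward of one anchor action is known. Its error bound, and the later refinements of that bound, assume that the demonstrations cover the states reached by repeating the anchor action. We remove this assumption, by showing that optimality for a bounded reward already implies a weak form of coverage. Let $\gamma$ be the discount factor and let $B\ge\log 13$ bound $\log\sum_a e^{r(s,a)}$. With $n$ stationary transitions and $2^d$ candidate models, the minimax reward error is of order
$$(d/n)^{\min\{1/2,\ \log(1/\gamma)/B\}},$$
up to a logarithm when the two exponents coincide. A clipped version of PQR attains this rate. For smaller $B$, a one-dimensional maximization gives the optimal exponent. With trajectories of logarithmic length, we attain the same exponent from realizability of the policy and the reward, without Bellman completeness.

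## 1. Introduction

Inverse reinforcement learning (IRL) infers a reward function from an agent's decisions. Many rewards explain the same decisions, so a normalization is needed. Geng et al. (2020) assume an ***anchor action*** whose reward is known. Their PQR method estimates the policy, solves a Bellman equation for the anchor action, and then recovers the reward. Their main result (Theorem 2) bounds the $Q$-function and reward errors by the errors of these steps.

That Bellman equation describes an agent who takes the anchor action forever, whereas the data come from an agent who acts optimally. The theorem bridges the two with a ***coverage*** (concentrability) assumption. The strongest extension known to us, GenPQR (van der Laan et al., 2025), allows general function classes and normalizations. It also assumes coverage, as does the coupled estimator of Hao et al. (2026). Coverage can fail in very simple problems. If the anchor action keeps an aging machine, repeating it produces old machines that are almost absent from the data.

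This work determines what can be recovered without coverage. Our starting point is that the data in IRL come from an optimal policy. An optimal agent strongly avoids the anchor action only where that action loses much value, and a bounded value function limits how often this can happen. We turn this observation into a supermartingale inequality. Our contributions are threefold:

- We bound the error of PQR, with one clipping step, without any coverage assumption on the anchor action (Theorems 1 and 2).
- From short trajectories, we estimate the reward with no $Q$-function class, no Bellman completeness and no condition on the initial distribution (Theorem 3).
- We prove that the exponent in these bounds is optimal, even when the transitions are known (Theorem 4).

## 2. Energy-Based Modeling

Consider a Markov decision process $(\mathcal S,\mathcal A,P,\gamma,r)$ with a standard Borel state space, a finite set of $K\ge2$ actions, and $\gamma\in(0,1)$. The agent maximizes discounted reward plus $\alpha$ times discounted entropy. As in Geng et al. (2020), $\gamma$ and $\alpha$ are known. We measure rewards in units of $\alpha$, so $\alpha=1$. Write $Pf(s,a)=\mathbb E[f(s')\mid s,a]$.

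**Lemma 1** (Rust, 1987; Haarnoja et al., 2017). *For bounded $r$, the optimal $(Q,V)$ is the unique bounded solution of*
$$Q=r+\gamma PV,\qquad V(s)=\log\sum_a e^{Q(s,a)},$$
*and the optimal policy is $\pi(s,a)=e^{Q(s,a)-V(s)}$.*

For the anchor action $a^A$, put $\pi_A=\pi(\cdot,a^A)$ and $P_Af=Pf(\cdot,a^A)$. Let $P_\pi$ be the state transition kernel under $\pi$.

A *transition* $(s,a,s')$ is drawn by $s\sim\rho$, $a\sim\pi(s,\cdot)$ and $s'\sim P(\cdot\mid s,a)$. We write $\nu$ for the law of $(s,a)$. The measure $\rho_A(ds)=\pi_A(s)\rho(ds)$ describes the part of the data in which the anchor action is taken.

## 3. Related Models

### 3.1 Inverse Reinforcement Learning

Geng et al. (2020) assume a sup-norm bound on the log-policy error, together with
$$\sum_{m\ge1}\gamma^m\Big\|\frac{d(\rho P_A^m)}{d\rho}\Big\|_{L^2(\rho)}<\infty.\tag{1}$$
Van der Laan et al. (2025) replace the sup norm by an $L^2$ norm, and we follow them in this. They require a stationary law $\mu$ of $P_A$ for which $d\mu/d\rho$ and $d(\rho P_\pi)/d\mu$ are bounded. Their fitted-$Q$ bound also contains an inherent Bellman error. Hao et al. (2026) require a bounded discounted occupancy ratio. Van der Laan and Kallus (2025) avoid Bellman completeness by weighting with an occupancy ratio.

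Other guarantees concern different structures or targets. Kang et al. (2025) treat parametrized $Q$-functions through a Polyak–Łojasiewicz condition. Schlaginhaufen and Kamgarpour (2026) need no uniform coverage, but study finite-horizon linear rewards in the Hessian norm of their loss. Belomestny et al. (2025) estimate a least-squares representative of the reward.

### 3.2 Dynamic Discrete Choice

Identification through a normalized action goes back to Hotz and Miller (1993) and Magnac and Thesmar (2002). A simple version of the replacement model of Rust (1987) violates the coverage conditions above.

**Example 1.** The state $j\in\{0,1,\dots\}$ is the age of a machine. The anchor action has reward $0$ and leads to $j+1$. Every other action has reward $\log\frac{e^B-1}{K-1}$ and leads to $0$. Then $\pi_A=e^{-B}$, the stationary law is $\rho(j)\propto e^{-Bj}$, and
$$\frac{d(\rho P_A^m)}{d\rho}(j)=e^{Bm}\,\mathbf 1\{j\ge m\}.$$
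Condition (1) fails when $\gamma^2e^B\ge1$, and the discounted occupancy ratio is unbounded when $\gamma e^B\ge1$. The kernel $P_A$ has no stationary law. Our assumptions below hold for every $\gamma$ and $B$.

### 3.3 Off-Policy Evaluation

Rates slower than $n^{-1/2}$ are known for estimating the value of a policy from observed rewards. Hu and Wager (2023) obtain them from policy overlap and mixing. Mehrabi and Wager (2024) obtain them by truncation, under an assumed tail bound on the occupancy ratio. Our trade-off between decaying influence and vanishing overlap, and our use of chains with resets, follow this line of work. Here the tail behavior is derived from optimality, the data-generating policy is unknown, and the target is a function.

For the forward problem, Liu (2026) uses exponential moments to study how a reference policy covers a KL-regularized optimum. We need the reverse direction, in which the optimum covers another policy.

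## 4. Policy-$Q$-Reward Estimation

### 4.1 Assumptions

**Assumption 1.** The function $g=r(\cdot,a^A)$ is known, and $g\ge0$.

Nonnegativity is a normalization, because adding a constant to $r$ does not change $\pi$.

**Assumption 2.** For known constants $R$ and $B$, we have $|r|\le R$ and $\log\sum_ae^{r(s,a)}\le B$ for all $s$.

This is the bounded-reward assumption of Geng et al. (2020). One may always take $B=R+\log K$, and $B=\log(1+(K-1)e^R)$ when $g=0$. We set
$$H=\frac B{1-\gamma},\qquad \ell=\log\frac1\gamma .$$

**Assumption 3.** $\rho P_\pi\le\kappa\rho$ for some $\kappa\ge1$.

Assumption 3 concerns one step of the agent's own policy, and it is automatic under the usual sampling schemes. It holds with $\kappa=1$ for a stationary law, and with $\kappa=1/\gamma$ for the discounted occupancy of any initial law. The reward step in the proof of Geng et al. (2020) implicitly uses $\kappa=1$. The coverage condition of GenPQR also implies Assumption 3.

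With $u=g-\log\pi_A$, Lemma 1 gives the two identities behind PQR:
$$V=u+\gamma P_AV,\qquad r=\log\pi+V-\gamma PV.\tag{2}$$

### 4.2 Estimation from Transitions

**Algorithm 1 (Clipped PQR).** The inputs are a positive policy estimate $\hat\pi$ and an iteration count $N$.

1. Set $V_0=0$.
2. For $k=1,\dots,N$, regress $V_{k-1}(s')$ on $s$ over the anchor transitions to obtain $h_k$. Let $V_k$ be $g-\log\hat\pi_A+\gamma h_k$, clipped to $[0,H]$.
3. Regress $V_N(s')$ on $(s,a)$ to obtain $h$.
4. Return $\hat Q=\log\hat\pi+V_N$ and $\hat r=\hat Q-\gamma h$.

Apart from the clipping, this is the procedure of Geng et al. (2020), written in terms of $V$. Their anchor $Q$-function corresponds to $g+\gamma h_k$.

### 4.3 Estimation from Trajectories

The regressions in Algorithm 1 are accurate only if the regression class approximates every target $P_AV_{k-1}$. This is the requirement of Bellman completeness. With trajectories, we avoid it by combining truncated importance weights (Precup et al., 2000; Ionides, 2008) with minimum-distance selection (Yatracos, 1985).

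**Algorithm 2.** The inputs are $2n$ independent trajectories $(s_0,a_0,\dots,s_M,a_M)$ of the agent with $s_0\sim\rho$, finite classes $\Pi$ of policies and $\mathcal R$ of rewards, and a level $T\ge1$.

1. Discard the policies that take a value below $e^{-(R+H)}$. Draw one uniformly random pair $(s_t,a_t)$ from each of the first $n$ trajectories. Let $\hat\pi$ maximize the likelihood of these pairs over the remaining policies.
2. Put $\hat u=\min\{H,\,g-\log\hat\pi_A\}$. On each of the other $n$ trajectories, compute for $i\in\{0,1\}$
$$\hat X_{i,t}=\min\Big\{T,\ \gamma^t\prod_{j=i}^{i+t-1}\frac{\mathbf 1\{a_j=a^A\}}{\hat\pi_A(s_j)}\Big\},\qquad \hat G_i=\sum_{t=0}^{M-1}\hat X_{i,t}\,\hat u(s_{i+t}).$$
3. For $f\in\mathcal R$ and $\phi\in\Phi=\{\operatorname{sign}(f_1-f_2):f_1,f_2\in\mathcal R\}$, let $\bar J(f,\phi)$ be the average over these trajectories of
$$J(f,\phi)=\phi(s_0,a_0)\big[f(s_0,a_0)-\log\hat\pi(s_0,a_0)+\gamma\hat G_1\big]-\hat G_0\sum_a\hat\pi(s_0,a)\phi(s_0,a).$$
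4. Return $\hat r\in\arg\min_{f\in\mathcal R}\max_{\phi\in\Phi}|\bar J(f,\phi)|$.

## 5. Theoretical Analysis

We first quantify the coverage implied by optimality. We then bound the errors of both algorithms and give lower bounds. The proofs are in the Supplements.

### 5.1 Coverage from Optimality

**Definition 1.** Let $\Psi(w)=\log(e^{\gamma w}+e^H-e^{\gamma H})$. Define
$$q_\kappa=\sup_{0<w\le H}\frac{\Psi(w)-\gamma w+\log(\Psi(w)/w)+\log\kappa}{\ell+\log(\Psi(w)/w)},\qquad p_\kappa=\frac{B+\log\kappa}{\ell},\qquad \bar q_\kappa=\max\{2,q_\kappa\}.$$

The numerator is the rate at which a path of anchor actions becomes rare in the data. The denominator is the rate at which its influence on the value decays. The choice $w=H$ describes the deterministic path of Example 1 and gives $p_\kappa$.

**Lemma 2.** *We have $\max\{1,p_\kappa\}\le q_\kappa\le\max\{p_\kappa,1+\gamma H\}<p_\kappa+1$. If $B\ge\log13$ or $\kappa\ge1/\gamma$, then*
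$$1+\gamma H<\max\{2,p_\kappa\},\tag{3}$$
*and hence $\bar q_\kappa=\max\{2,p_\kappa\}$.*

Without (3), the supremum can exceed $p_\kappa$. For $B=1$, $\ell=0.4$ and $\kappa=1$, we have $p_\kappa=2.5$, while $w=2.6$ gives $q_\kappa>2.51$.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $C_\gamma=e/(\gamma(1-\gamma))$. For every $q\ge q_\kappa$ with $q>1$, every $m\ge0$ and every bounded measurable $f$,*
$$\gamma^m\|P_A^mf\|_{L^q(\rho)}\le C_\gamma\,\gamma^{m(1-q_\kappa/q)}\,\|f\|_{L^q(\rho_A)} .$$

By duality, the discounted occupancy of the anchor action has a density in $L^{q/(q-1)}(\rho_A)$ for every $q>q_\kappa$. Thus a condition of the type assumed by Mehrabi and Wager (2024) always holds here.

The pointwise bound $\pi_A\ge e^{-H}$ would give a similar statement for $\kappa=1$ only when $q\ge H/\ell\approx B/(1-\gamma)^2$. Theorem 1 lowers this threshold to about $B/(1-\gamma)$. This gains a full factor of the horizon in the exponent of the rate.

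### 5.2 PQR Error without Coverage

**Assumption 4.** For some $\epsilon_\pi>0$ and $\epsilon_Q,\epsilon_R\ge0$, the estimates in Algorithm 1 satisfy
$$\|\log\hat\pi-\log\pi\|_{L^2(\nu)}\le\epsilon_\pi,\qquad\max_k\|h_k-P_AV_{k-1}\|_{L^2(\rho_A)}\le\epsilon_Q,\qquad\|h-PV_N\|_{L^2(\nu)}\le\epsilon_R .$$

Each error is measured under the distribution on which that estimate is trained. The next theorem is deterministic, so any guarantee for these steps, for neural networks or other learners, can be substituted into it.

**Theorem 2.** *Let Assumptions 1–4 hold, and put $x=\min\{1,(\epsilon_\pi+\epsilon_Q)/H\}$. Algorithm 1 satisfies*
$$\|\hat Q-Q\|_{L^2(\nu)}\le\epsilon_\pi+H\big(\gamma^N+\omega(x)\big),$$
$$\|\hat r-r\|_{L^2(\nu)}\le\epsilon_\pi+\gamma\epsilon_R+(1+\gamma\sqrt\kappa)\,H\big(\gamma^N+\omega(x)\big),$$
*where $\omega$ may be chosen as follows.*

*(i) For all parameters, $\omega(x)=2C_\gamma\big(1+\frac2B\log\frac1x\big)\,x^{2/\bar q_\kappa}$.*

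*(ii) If $q_\kappa<2$, then $\omega(x)=C_\gamma\,x/(1-\gamma^{1-q_\kappa/2})$.*

*(iii) If $p_\kappa>q':=\max\{2,1+\gamma H\}$, then*
$$\omega(x)=\Big(1+\frac{e^{H/q'}}{(1-\gamma)(1-\gamma^{p_\kappa/q'-1})}\Big)x^{2/p_\kappa}.$$

For given $\kappa$, no constant depends on the transitions or on the state space. The algorithm does not need to know $\kappa$. When coverage does hold, it retains the usual bound that is linear in the errors (Remark 1 of the Supplements).

### 5.3 Reward Error without Completeness

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\rho$ be arbitrary. Suppose that $\pi\in\Pi$ and that $|f|\le R$ for all $f\in\mathcal R$. Let $q$ be the value of $\bar q_\kappa$ at $\kappa=1$. For $n\ge2$ and $\delta\in(0,1)$, set*
$$d=\log\frac{4|\Pi||\mathcal R|^3}{\delta},\quad M=\Big\lceil\frac{\log n}B\Big\rceil,\quad x=\min\Big\{1,(M+1)(2+R+H)\sqrt{\tfrac{2d}n}\Big\},\quad T=x^{-2(q-1)/q}.$$
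*With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\|\hat r-r\|_{L^1(\nu)}\le3\min_{f\in\mathcal R}\|f-r\|_{L^1(\nu)}+C\log^2(n)\Big(\frac dn\Big)^{1/q},$$
*where $C$ depends only on $(\gamma,B,R)$.*

### 5.4 Minimax Error

Fix $(\gamma,B,R,K,\kappa)$. A *family* $\mathcal M$ is a set of triples $(P,r,\rho)$ on common spaces that satisfy Assumptions 1–3 with $g=0$. For estimators based on $n$ independent transitions, define
$$\mathfrak R(n,d)=\sup_{|\mathcal M|\le2^d}\ \inf_{\hat r}\ \max_{(P,r,\rho)\in\mathcal M}\mathbb E\|\hat r-r\|_{L^1(\nu)} .$$
Put $R_B=\log\frac{e^B-1}{K-1}$. The class of all rewards with $g=0$ and $|r|\le R$ corresponds to $R_B=R$.

**Theorem 4.** *For integers $1\le d\le n$, the following hold with constants $C$ independent of $n$ and $d$.*

*(a) $\mathfrak R(n,d)\le C(1+\log\frac nd)(d/n)^{1/\bar q_\kappa}$. The logarithm can be dropped in cases (ii) and (iii) of Theorem 2. Algorithm 1 attains these bounds, even in $L^2(\nu)$.*

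*(b) If $-R<R_B\le R$, then $\mathfrak R(n,d)\ge C^{-1}(d/n)^{1/\max\{2,p_\kappa\}}$.*

*(c) For every $1<q<q_\kappa$ there is an $R_0$, independent of $n$ and $d$, such that $\mathfrak R(n,d)\ge C^{-1}(d/n)^{1/q}$ whenever $R\ge R_0$.*

*The lower bounds hold with $P$ and $\rho$ known. For $\kappa=1$, they also hold for independent trajectories started from $\rho$ that contain $n$ state-action pairs in total.*

Under (3) and the condition in (b), Theorem 4 gives
$$\mathfrak R(n,d)\asymp\Big(\frac dn\Big)^{\min\left\{\frac12,\ \frac{\log(1/\gamma)}{B+\log\kappa}\right\}}\qquad\text{whenever }\gamma^2\kappa e^B\ne1 .$$
This covers stationary data with $B\ge\log13$, and discounted occupancies with any $B$. For the remaining parameters, (b) and (c) show that $1/\bar q_\kappa$ is the best exponent that can be stated in terms of $(\gamma,B,\kappa)$. The last sentence of the theorem gives the same optimality for the exponent of Theorem 3.

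For a patient agent, the horizon enters the exponent. With $\gamma=0.95$, $B=3$ and $\kappa=1$, accuracy $\varepsilon$ requires about $d\,\varepsilon^{-58}$ samples in the worst case. A root-$n$ guarantee in this regime must therefore rest on further structure.

## 6. Conclusions

PQR converges at a polynomial rate without any coverage assumption on the anchor action, and the exponent we obtain is optimal. Short trajectories also remove the need for Bellman completeness.

Some questions remain. We have not matched the logarithm in case (i) of Theorem 2, or the dependence of the constants on $\gamma$. When (3) fails, our lower bound approaches the upper exponent only as $R$ grows with $B$ fixed. Algorithm 2 enumerates its classes, and an efficient version would be useful.

# Supplements

Section A proves Lemma 2. Sections B to E prove Theorems 1 to 4, each after the auxiliary lemmas it needs.

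## A. Proof of Lemma 2

The function $e^y-e^{\gamma y}$ is strictly increasing on $[0,\infty)$. Hence $w<\Psi(w)<H$ for $0\le w<H$, and $\Psi(H)=H$. We also use
$$\gamma H=\frac B{e^\ell-1}<\frac B\ell .\tag{4}$$
For $q\ge1$, define
$$F_{q,w}(v)=v-\gamma w-(q-1)\log(v/w),\qquad L(q)=\sup_{0<w\le H}F_{q,w}(\Psi(w)).$$
Each $F_{q,w}$ is convex on $(0,\infty)$.

**Lemma 3.** *The function $L$ is nonincreasing, $B\le L\le H$, and $L(q)=B$ for $q\ge1+\gamma H$. For $q\ge1$,*
$$q\ge q_\kappa\iff L(q)+\log\kappa\le q\ell.\tag{5}$$

*Proof.* Monotonicity and $L\le H$ follow from $w\le\Psi(w)\le H$. The choice $w=H$ gives $L\ge B$.

Let $q=1+\gamma H$. By (4), $F_{q,w}(\gamma w)=\gamma H\ell\le B$. Since $\log(H/w)\ge1-w/H$,
$$F_{q,w}(H)\le H-\gamma w-\gamma(H-w)=B .$$
The point $\Psi(w)$ lies in $[\gamma w,H]$, so convexity gives $L(q)\le B$. Finally, (5) is a rearrangement of Definition 1. ∎

*Proof of Lemma 2.* Letting $w\downarrow0$ in Definition 1 gives $q_\kappa\ge1$, and $w=H$ gives $q_\kappa\ge p_\kappa$. For $q=\max\{p_\kappa,1+\gamma H\}$ we have $L(q)+\log\kappa=p_\kappa\ell\le q\ell$, so $q_\kappa\le q$. By (4), $q<p_\kappa+1$.

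If $\kappa\ge1/\gamma$, then $p_\kappa\ge1+B/\ell>1+\gamma H$, which gives (3).

Suppose instead that $B\ge\log13$, so that $e^{B/2}>1+B$. If $\ell\ge B/2$, then $\gamma H\le B/(e^{B/2}-1)<1$. For $\ell<B/2$, note that $1/y-1/(e^y-1)$ is decreasing, since its derivative is $(2\sinh(y/2))^{-2}-y^{-2}<0$. Therefore
$$p_\kappa-\gamma H\ge B\Big(\frac1\ell-\frac1{e^\ell-1}\Big)>2-\frac B{e^{B/2}-1}>1 .$$
In both cases (3) holds. ∎

## B. Theoretical Results for Theorem 1

### B.1 Auxiliary Lemmas for Theorem 1

Assumptions 1 and 2 are in force. Write $c=-\log\pi_A$ and $W=P_AV$.

**Lemma 4.** *At every state, $0\le c\le u\le V\le H$ and $\gamma W\le V\le\Psi(W)$. Moreover, $\pi\ge e^{-(R+H)}$.*

*Proof.* Lemma 1 gives $\sup V\le B+\gamma\sup V$. Since $g\ge0$, it also gives $\inf V\ge\gamma\inf V$. Thus $0\le V\le H$. By (2), $0\le c\le u=V-\gamma W\le V$. Next,
$$e^{V}=e^{\gamma W}+(e^g-1)e^{\gamma W}+\sum_{a\ne a^A}e^{r(\cdot,a)+\gamma PV(\cdot,a)}\le e^{\gamma W}+(e^B-1)e^{\gamma H}=e^{\Psi(W)} .$$
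Finally, $\log\pi=r+\gamma PV-V\ge-R-H$. ∎

Let $\mathbb E^A_s$ denote expectation for the chain with kernel $P_A$ started at $s_0=s$. Put $\Sigma_t=\sum_{j<t}c(s_j)$. The next lemma is the central estimate.

**Lemma 5.** *Let $q>1$ and $\lambda=1/(q-1)$. For all $s$ and $m\ge0$,*
$$\big(\mathbb E_s^A\,e^{\lambda\Sigma_{m+1}}\big)^{1/\lambda}\le(1-\gamma)^{-(q-1)}\,e^{H+mL(q)} .$$

*Proof.* First let $q\le1+\gamma H$, and write $L=L(q)$. By (4), $(q-1)\ell\le B\le L$. We claim that
$$e^{\lambda c}\,P_AV\le e^{\lambda L}\,V.\tag{6}$$
This is trivial where $W=0$. Where $W>0$, Lemma 4 and convexity give
$$c+(q-1)\log\frac WV\le F_{q,W}(V)\le\max\{F_{q,W}(\gamma W),F_{q,W}(\Psi(W))\}\le\max\{(q-1)\ell,L\}=L,$$
which is (6).

By (6), $e^{\lambda(\Sigma_t-tL)}V(s_t)$ is a supermartingale. Hence $\mathbb E^A_s[e^{\lambda\Sigma_t}V(s_t)]\le He^{\lambda Lt}$. Since $0\le c\le V\le H$, convexity of the exponential gives $e^{\lambda c}-1\le(e^{\lambda H}-1)V/H$. Telescoping,
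$$\mathbb E^A_se^{\lambda\Sigma_{m+1}}=1+\sum_{t=0}^m\mathbb E_s^A\big[e^{\lambda\Sigma_t}(e^{\lambda c(s_t)}-1)\big]\le1+(e^{\lambda H}-1)\sum_{t=0}^me^{\lambda Lt}\le\frac{e^{\lambda(H+mL)}}{1-e^{-\lambda L}} .$$
As $\lambda L\ge\ell$, the denominator is at least $1-\gamma$. This proves the lemma for $q\le1+\gamma H$.

For larger $q$, the left side of the statement is nonincreasing in $q$ by Jensen's inequality. The right side is nondecreasing, because $L(q)=B$ in this range. ∎

**Lemma 6.** *Under Assumption 3, for all $q>1$, $m\ge0$ and bounded measurable $f$,*
$$\gamma^m\|P_A^mf\|_{L^q(\rho)}\le\frac{e^{H/q}}{1-\gamma}\,\beta_q^m\,\|f\|_{L^q(\rho_A)},\qquad\text{where }\beta_q=\gamma\,(\kappa e^{L(q)})^{1/q}.$$

*Proof.* With $\lambda=1/(q-1)$, Hölder's inequality gives
$$|P_A^mf(s)|^q\le\big(\mathbb E^A_se^{\lambda\Sigma_{m+1}}\big)^{1/\lambda}\ \mathbb E_s^A\big[e^{-\Sigma_{m+1}}|f(s_m)|^q\big].$$
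We have $e^{-\Sigma_{m+1}}=\prod_{j\le m}\pi_A(s_j)$. The last factor is therefore an expectation under the agent's own policy:
$$\mathbb E^\pi_s\big[\mathbf 1\{a_0=\dots=a_m=a^A\}\,|f(s_m)|^q\big]\le P_\pi^m(\pi_A|f|^q)(s).$$
Since $\rho P_\pi^m\le\kappa^m\rho$, its $\rho$-integral is at most $\kappa^m\|f\|^q_{L^q(\rho_A)}$. Apply Lemma 5 to the first factor and take $q$-th roots. ∎

### B.2 Proof of Theorem 1

Let $q\ge q_\kappa$. Lemma 3 gives $L(q)+\log\kappa\le L(q_\kappa)+\log\kappa\le q_\kappa\ell$, so $\beta_q\le\gamma^{1-q_\kappa/q}$. Also $q\ge B/\ell$, so $H/q\le\ell/(1-\gamma)\le\ell+1$. Thus $e^{H/q}\le e/\gamma$, and Lemma 6 gives the theorem. ∎

## C. Proof of Theorem 2

We unroll the error as in Munos and Szepesvári (2008), but stop at a depth that depends on $x$. Let $\Delta_k=V_k-V$ and
$$e_k=\log\pi_A-\log\hat\pi_A+\gamma(h_k-P_AV_{k-1}),\qquad f_k=\min\{H,|e_k|\}.$$
By (2), the error of the $k$-th iterate before clipping is $e_k+\gamma P_A\Delta_{k-1}$. Since $V\in[0,H]$, clipping does not increase its absolute value, and $|\Delta_k|\le H$. Thus $|\Delta_k|\le f_k+\gamma P_A|\Delta_{k-1}|$. For every $0\le M\le N$, it follows that
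$$|\Delta_N|\le\gamma^MH+\sum_{m<M}\gamma^mP_A^mf_{N-m}.\tag{7}$$

Assumption 4 gives $\|f_k\|_{L^2(\rho_A)}\le Hx$. As $f_k\le H$, we get $\|f_k\|_{L^q(\rho_A)}\le Hx^{2/q}$ for $q\ge2$. Lemma 6 now yields, for all $q\ge2$,
$$\frac{\|\Delta_N\|_{L^2(\rho)}}H\le\gamma^M+\frac{e^{H/q}}{1-\gamma}\,x^{2/q}\sum_{m<M}\beta_q^m.\tag{8}$$

Let $M_0=\lceil2\log(1/x)/(\bar q_\kappa\ell)\rceil$. In cases (i) and (iii) we take $M=\min\{N,M_0\}$, so that $\gamma^M\le\gamma^N+x^{2/\bar q_\kappa}$.

*Case (i).* Take $q=\bar q_\kappa$. By Section B.2, $\beta_q\le1$ and $e^{H/q}/(1-\gamma)\le C_\gamma$. The sum in (8) is at most $M_0\le1+\frac2B\log\frac1x$, and $C_\gamma\ge1$.

*Case (ii).* Take $q=2$ and $M=N$. By Section B.2, the prefactor is at most $C_\gamma$ and the sum is at most $1/(1-\gamma^{1-q_\kappa/2})$.

*Case (iii).* Here $\bar q_\kappa=p_\kappa$ by Lemma 2. Take $q=q'$. Then $L(q')=B$ and $\beta_{q'}=\gamma^{1-p_\kappa/q'}>1$, so
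$$\sum_{m<M}\beta_{q'}^m\le\frac{\beta_{q'}^{M_0-1}}{1-\beta_{q'}^{-1}}\le\frac{x^{2/p_\kappa-2/q'}}{1-\gamma^{p_\kappa/q'-1}} .$$

In each case $\|\Delta_N\|_{L^2(\rho)}\le H(\gamma^N+\omega(x))$. Finally,
$$\hat Q-Q=\log(\hat\pi/\pi)+\Delta_N,\qquad\hat r-r=(\hat Q-Q)-\gamma P\Delta_N-\gamma(h-PV_N).$$
Jensen's inequality and Assumption 3 give $\|P\Delta_N\|_{L^2(\nu)}\le\sqrt\kappa\,\|\Delta_N\|_{L^2(\rho)}$. Both bounds follow. ∎

**Remark 1.** Suppose that the coefficients $\chi_m=\|d(\rho P_A^m)/d\rho_A\|_{L^2(\rho_A)}$ are finite. Then (7) with $M=N$ and the Cauchy–Schwarz inequality give
$$\|\Delta_N\|_{L^1(\rho)}\le\gamma^NH+(\epsilon_\pi+\epsilon_Q)\sum_{m<N}\gamma^m\chi_m .$$
This is the usual bound under coverage.

## D. Theoretical Results for Theorem 3

### D.1 Auxiliary Lemmas for Theorem 3

The first lemma is standard (see Zhang, 2006).

**Lemma 7.** *Consider $n$ independent copies of $(Z,Y)$, where the conditional density $b^*$ of $Y$ given $Z$ lies in a finite class $\mathcal B$. Put $\mathsf h^2(b)=\mathbb E_Z\int(\sqrt b-\sqrt{b^*})^2$. For $t>0$, the maximum likelihood estimator $\hat b$ satisfies*
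$$\Pr\big(\mathsf h^2(\hat b)>2(\log|\mathcal B|+t)/n\big)\le e^{-t}.$$
*If $b^*=\pi$ and $\hat\pi\ge e^{-(R+H)}$, then also $\mathbb E_{Z,Y}\log^2(\hat\pi/\pi)\le(2+R+H)^2\,\mathsf h^2(\hat\pi)$.*

*Proof.* For fixed $b$, the square root of the likelihood ratio of the sample has mean $(1-\mathsf h^2(b)/2)^n\le e^{-n\mathsf h^2(b)/2}$. This ratio is at least one at $\hat b$. Markov's inequality and a union bound give the first claim.

For the second, put $y=\frac12\log(\hat\pi/\pi)\ge-(R+H)/2$. We have $|y|\le(1+\max\{0,-y\})\,|e^y-1|$. Hence $\pi\log^2(\hat\pi/\pi)\le(2+R+H)^2(\sqrt{\hat\pi}-\sqrt\pi)^2$. ∎

In the rest of this section, $C$ denotes constants depending only on $(\gamma,B,R)$. If $x=1$, Theorem 3 follows from $\|\hat r-r\|_\infty\le2R$, so assume $x<1$. Put $\lambda=1/(q-1)\le1$. The choice of $T$ gives
$$T^{-\lambda}=Tx^2=T^{(1-\lambda)/2}x=x^{2/q}.\tag{9}$$

By Lemma 4, Step 1 of Algorithm 2 does not discard $\pi$. For a fresh trajectory, let $D=\sum_{t=0}^M|\log(\hat\pi/\pi)(s_t,a_t)|$. Lemma 7 and the Cauchy–Schwarz inequality show that, with probability at least $1-\delta/2$ over the first $n$ trajectories,
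$$\mathbb ED^2\le x^2.\tag{10}$$
We condition on these trajectories and assume (10). Define the ideal quantities
$$X_{i,t}=\gamma^t\prod_{j=i}^{i+t-1}\frac{\mathbf 1\{a_j=a^A\}}{\pi_A(s_j)},\qquad G_i=\sum_{t<M}X_{i,t}\,u(s_{i+t}).$$

**Lemma 8.** *For $i\in\{0,1\}$,*
$$\mathbb E|\hat G_i-G_i|\le CMx^{2/q},\qquad\|\hat G_i\|_2\le CMT^{(1-\lambda)/2},\qquad0\le\hat G_i\le MHT .$$

*Proof.* Fix $t<M$ and drop the subscripts $i,t$. By (5) with $\kappa=1$, we have $\lambda L(q)\le(1+\lambda)\ell$. Lemma 5, which does not use Assumption 3, gives
$$\mathbb EX^{1+\lambda}=\gamma^{(1+\lambda)t}\,\mathbb E\big[\mathbb E^A_{s_i}e^{\lambda\Sigma_t}\big]\le\frac{e^{\lambda H}}{1-\gamma}\le C.$$
With $\bar X=\min\{X,T\}$, it follows that $\mathbb E(X-\bar X)\le CT^{-\lambda}$ and $\mathbb E\bar X^2\le CT^{1-\lambda}$.

We always have $e^{-D}\bar X\le\hat X\le e^D\bar X$. On $\{D\le1\}$ this gives $|\hat X-\bar X|\le2D\bar X$ and $\hat X\le e\bar X$. On $\{D>1\}$, both $\hat X$ and $|\hat X-\bar X|$ are at most $T$. By (9) and (10),
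$$\mathbb E|\hat X-X|\le2x\|\bar X\|_2+Tx^2+CT^{-\lambda}\le Cx^{2/q},\qquad\mathbb E\hat X^2\le e^2\,\mathbb E\bar X^2+T^2x^2\le CT^{1-\lambda}.$$

Both $u$ and $\hat u$ lie in $[0,H]$, and $|\hat u-u|\le|\log(\hat\pi_A/\pi_A)|$. Since $\pi_A\ge e^{-H}$ by Lemma 4,
$$\mathbb E|\hat u-u|^q(s_{i+t})\le H^{q-2}e^H\,\mathbb E\big[\pi_A\log^2(\hat\pi_A/\pi_A)\big](s_{i+t})\le Cx^2 .$$
The exponents $1+\lambda$ and $q$ are conjugate, so
$$\mathbb E|\hat X\hat u-Xu|\le H\,\mathbb E|\hat X-X|+\|X\|_{1+\lambda}\|\hat u-u\|_q\le Cx^{2/q}.$$
Summing over $t$ proves the lemma. ∎

### D.2 Proof of Theorem 3

By (2), the conditional mean of $G_i$ given the history up to $s_i$ is
$$\sum_{t<M}\gamma^tP_A^tu(s_i)=V(s_i)-\gamma^MP_A^MV(s_i).$$
Here $\gamma^M\le n^{-\ell/B}\le n^{-1/q}\le x^{2/q}$.

In $J(f,\phi)$, the multiplier of $\hat G_i$ is bounded by one and is determined by the history up to $s_i$. Replacing $\hat G_i$ first by $G_i$ and then by $V(s_i)$ therefore changes $\mathbb EJ$ by at most $CMx^{2/q}$. Next,
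$$\sum_a|\hat\pi-\pi|=2\sum_a(\pi-\hat\pi)_+\le2\sum_a\pi\,|\log(\hat\pi/\pi)| .$$
Replacing the remaining occurrences of $\hat\pi$ by $\pi$ thus changes the mean by at most $(1+2H)x\le Cx^{2/q}$. By (2), the resulting mean is $\mathbb E_\nu[\phi(f-r)]$.

Lemma 8 also gives $\|J\|_2\le CMT^{(1-\lambda)/2}$ and $\|J\|_\infty\le CMT$. Apply Bernstein's inequality to each of the at most $|\mathcal R|^3$ pairs $(f,\phi)$, and use $d/n\le x^2$. With probability at least $1-\delta/2$, all pairs satisfy
$$|\bar J-\mathbb EJ|\le CM\big(T^{(1-\lambda)/2}x+Tx^2\big).$$
Combining this with (9) and the bias bound,
$$\eta:=\max_{f,\phi}\big|\bar J(f,\phi)-\mathbb E_\nu[\phi(f-r)]\big|\le CMx^{2/q}.$$

Let $f^*$ minimize $\|f-r\|_{L^1(\nu)}$ over $\mathcal R$, and let $\epsilon^*$ be the minimum. Then
$$\max_\phi|\bar J(\hat r,\phi)|\le\max_\phi|\bar J(f^*,\phi)|\le\epsilon^*+\eta .$$
With $\phi=\operatorname{sign}(\hat r-f^*)$,
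$$\|\hat r-f^*\|_{L^1(\nu)}=\mathbb E_\nu[\phi(\hat r-r)]-\mathbb E_\nu[\phi(f^*-r)]\le2\epsilon^*+2\eta .$$
Thus $\|\hat r-r\|_{L^1(\nu)}\le3\epsilon^*+2\eta$. Finally, $Mx^{2/q}\le C\log^2(n)(d/n)^{1/q}$. ∎

## E. Theoretical Results for Theorem 4

In this section, constants never depend on $n$, $d$ or the chain length $m$.

### E.1 Auxiliary Lemmas for Theorem 4

We use finite models in which every non-anchor action leads to one fixed state $o$. We prescribe the value function and derive the reward from it.

**Lemma 9.** *Let $V$ satisfy $c:=V-\gamma P_AV>0$. Give the anchor action reward $0$, and give every other action the reward*
$$\bar r(s)=\log\frac{1-e^{-c(s)}}{K-1}+V(s)-\gamma V(o).$$
*Then $V$ is the optimal value, $\pi_A=e^{-c}$, and the other actions are equally likely.*

*Proof.* We have $\sum_ae^{r+\gamma PV}=e^{V-c}+(1-e^{-c})e^V=e^V$. Apply Lemma 1. ∎

The next lemma is Assouad's argument (see Tsybakov, 2009).

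**Lemma 10.** *Suppose that two such models share $P$ and $\rho$ and satisfy Assumptions 1–3. Suppose that their policies agree except at one state $m$, where their KL divergence is $I$. Suppose also that their values of $\bar r$ differ by $\tau>0$ at a state $0\ne m$. If $n\rho(m)I\le d/2$, then*
$$\mathfrak R(n,d)\ge\tfrac14\,\rho(0)\,(1-\pi_A(0))\,\tau .$$
*If $\rho$ is stationary in both models, the same bound holds for trajectories with $n$ state-action pairs in total.*

*Proof.* Take $d$ disjoint copies of the state space, each carrying the measure $\rho/d$. For $\sigma\in\{0,1\}^d$, use model $\sigma_i$ on copy $i$. This defines a family of size $2^d$ with common transitions and a common sampling law.

By the chain rule, changing one coordinate of $\sigma$ from $0$ to $1$ gives a KL divergence of $n\rho(m)I/d\le1/2$ between the laws of the data. This holds under either sampling scheme. By Pinsker's inequality, the total variation distance is at most $1/2$.

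Consider any non-anchor action at state $0$ of that copy. The expected absolute errors of an estimator under the two hypotheses sum to at least $\tau/2$. These state-action pairs have total $\nu$-mass $\rho(0)(1-\pi_A(0))/d$ under every $\sigma$. Average over $\sigma$ and sum over the copies. ∎

In both constructions below, all actions at state $m$ lead to $o$, so the two models have the same kernel $P_\pi$. We let $\rho$ be a stationary law of the chain that follows $P_\pi$ with probability $1/\kappa$ and otherwise jumps to state $0$. Then $\rho\ge\rho P_\pi/\kappa$, which is Assumption 3. For $\kappa=1$ this law is stationary, and for $\kappa=1/\gamma$ it is a discounted occupancy.

### E.2 Proof of Theorem 4

**Part (a).** Let $\hat\pi$ and $\hat P$ be separate maximum likelihood estimators over the policies and the kernels of $\mathcal M$. Run Algorithm 1 with $h_k=\hat P_AV_{k-1}$, $h=\hat PV_N$ and $N\ge\log(n)/\ell$.

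The iterates lie in $[0,H]$, and total variation is bounded by Hellinger distance. By Lemma 7, Assumption 4 therefore holds with
$$\epsilon_Q=\epsilon_R=H\,\mathsf h(\hat P),\qquad\epsilon_\pi=(2+R+H)\,\mathsf h(\hat\pi)+H\sqrt{d/n}.$$
The added term ensures $x\ge\sqrt{d/n}$, so $\log(1/x)\le\frac12\log(n/d)$. Integrating the tail bound of Lemma 7 gives $\mathbb E(\epsilon_\pi^2+\epsilon_Q^2)\le Cd/n$. The claim follows from Theorem 2 and $\mathbb Ex^{2/\bar q_\kappa}\le(\mathbb Ex^2)^{1/\bar q_\kappa}$.

**Part (b).** Take states $0,\dots,m$ with $m\ge1$ and $o=0$. The anchor action leads from $j<m$ to $j+1$, and from $m$ to $0$. For $0\le\theta\le B/2$, put
$$V_\theta(j)=H-\theta\gamma^{m-j}.$$
Then $c_\theta(j)=B$ for $j<m$, and $c_\theta(m)=B-\theta(1-\gamma^{m+1})$. Lemma 9 gives
$$\bar r_\theta(j)=R_B-\theta(\gamma^{m-j}-\gamma^{m+1})\quad(j<m),\qquad\bar r_\theta(m)=\log\frac{e^{c_\theta(m)}-1}{K-1}.$$
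For $\theta$ at most a small constant $\theta_0$, these rewards lie in $[-R,R_B]$. Hence Assumption 2 holds.

Compare the models with parameters $0$ and $\theta$. Their policies differ only at $m$. There, the anchor probabilities lie in $[e^{-B},e^{-B/2}]$ and differ by at most $\theta$, so $I\le C\theta^2$. Decrease $\theta_0$ until $C\theta_0^2\le1/2$.

The balance equations give $\rho(j)=\rho(0)(e^{-B}/\kappa)^j$. Therefore
$$\rho(0)\ge1-e^{-B},\qquad\rho(m)\le\gamma^{mp_\kappa},\qquad\tau=\theta(1-\gamma)\gamma^m .$$
We apply Lemma 10 twice.

- Take $m=1$ and $\theta=\theta_0\sqrt{d/n}$. This gives $\mathfrak R(n,d)\ge C^{-1}\sqrt{d/n}$.
- Take $\theta=\theta_0$ and the least $m\ge1$ with $\gamma^{mp_\kappa}\le d/n$. Then $\gamma^m\ge\gamma(d/n)^{1/p_\kappa}$, which gives $\mathfrak R(n,d)\ge C^{-1}(d/n)^{1/p_\kappa}$.

**Part (c).** By continuity, the ratio in Definition 1 exceeds $q$ at some $w\in(0,H)$. Fix $v\in(w,\Psi(w))$ close to $\Psi(w)$. For all small $\eta\in(0,w)$, the number $\xi=(w-\eta)/(v-\eta)$ then satisfies
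$$\xi\,e^{-(v-\gamma w)}/\kappa\le(\gamma\xi)^q.\tag{11}$$

*The base model.* Let $H'\in(v,H)$ and $\zeta\in(0,1)$. Take distinct states $o,z,0,\dots,m$ with $m\ge1$, and set
$$V_0(o)=V_0(m)=H',\qquad V_0(z)=\eta,\qquad V_0(j)=v\quad(j<m).$$
The anchor action moves as follows.

- From $o$, it leads to $0$ with probability $\zeta$ and otherwise stays at $o$.
- From $j<m$, it leads to $j+1$ with probability $\xi_j=(w-\eta)/(V_0(j+1)-\eta)$ and otherwise to $z$.
- From $m$, it leads to $o$. From $z$, it stays at $z$.

Thus $P_AV_0(j)=w$ for $j<m$. Also $\xi_j=\xi$ for $j<m-1$, and $\xi_{m-1}\le\xi$ is a positive constant.

The functions $c_0$ and $\bar r_0$ of Lemma 9 each take at most four values, none of which depends on $m$, and $c_0>0$. We choose the constants so that $\bar r_0<R_B$, that is,
$$\big(e^{V_0(s)}-e^{\gamma P_AV_0(s)}\big)e^{-\gamma H'}<e^B-1\quad\text{for all }s.$$

- At $j<m$, this holds for $H'$ close to $H$, because $v<\Psi(w)$. Fix such an $H'$.
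- At $m$, the left side is $e^{(1-\gamma)H'}-1<e^B-1$.
- At $o$, the left side tends to its value at $m$ as $\zeta\to0$.
- At $z$, the left side tends to $0$ as $\eta\to0$.

Fix $\zeta$ and $\eta$ small enough, and put $R_0=1+\max|\bar r_0|$.

*The perturbation.* Let $V_\theta=V_0-\theta\varphi$, where
$$\varphi(m)=1,\qquad\varphi(z)=0,\qquad\varphi(j)=\gamma\xi_j\varphi(j+1)\quad(j<m),\qquad\varphi(o)=\frac{\gamma\zeta\,\varphi(0)}{1-\gamma+\gamma\zeta}.$$
Then $0\le\varphi\le1$, and $\varphi=\gamma P_A\varphi$ at every state except $m$. Hence $c_\theta=c_0$ away from $m$, and $|c_\theta(m)-c_0(m)|\le\theta$.

For small $\theta$, it follows that $\|\bar r_\theta-\bar r_0\|_\infty\le C\theta$ and $I\le C\theta^2$. Fix a constant $\theta>0$ for which $I\le1/2$ and both models satisfy Assumption 2 with $R=R_0$. Since $\varphi(o)\le\varphi(0)$,
$$\tau=\theta\big(\varphi(0)-\gamma\varphi(o)\big)\ge\theta(1-\gamma)\varphi(0)\ge C^{-1}(\gamma\xi)^m .$$

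*The sampling law.* State $j+1$ is entered only from $j$. Hence $\rho(j+1)=\rho(j)\,\xi_je^{-(v-\gamma w)}/\kappa$, and (11) gives $\rho(m)\le(\gamma\xi)^{qm}$. From any state, the chain defining $\rho$ moves to $o$ and then to $0$ with probability at least
$$\kappa^{-2}\,(1-e^{-\min c_0})\,e^{-c_0(o)}\,\zeta .$$
Therefore $\rho(0)\ge C^{-1}$.

Take the least $m\ge1$ with $(\gamma\xi)^{qm}\le d/n$. Then $n\rho(m)I\le d/2$ and $\tau\ge C^{-1}(d/n)^{1/q}$. Lemma 10 proves (c).

In (b) and (c), all hypotheses share $P$ and $\rho$, and $\rho$ is stationary when $\kappa=1$. Lemma 10 therefore also gives the last two assertions of the theorem. ∎
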